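# Dynamic Regret for Online Regression in RKHS under a Memory Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online square-loss regression against a time-varying comparator from the unit ball of a reproducing kernel Hilbert space, for forecasters that keep $S$ bits between rounds. For every Hölder continuous kernel on a compact subset of $\mathbb R^d$, we determine the minimax dynamic regret jointly in the horizon $T$, the path length $P$ and the memory $S$, up to logarithmic factors in the regret and in $S$.

The answer depends on the kernel only through the best uniform projection errors $\mathcal E_m$ of kernel sections, which also govern the upper bounds of Rokhlin and Karapetyants (2026). It is the sum of a drift term, which does not involve $S$, and a memory term, which does not involve $P$. The memory term is $T\mathcal E_S/\sqrt S$ for deterministic forecasters and $T\mathcal E_S^2/S$ for randomized ones. For Matérn kernels, one deterministic forecaster is optimal for all path lengths and halves the exponents of both their static regret bound and their memory bound. At the optimal regret, the memory exponent cannot be lowered further.

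## 1 Introduction

In online linear regression, the Vovk–Azoury–Warmuth (VAW) forecaster has regret $O(m\ln T)$ against a fixed predictor in dimension $m$, and it stores only a matrix and a vector [2, 24]. Its version for a reproducing kernel Hilbert space (RKHS) [10] is nearly optimal on Sobolev balls [20, 28], but it keeps all past observations. Subspace approximation reduces this storage [12, 14]. Lower bounds on memory are known for prediction with expert advice [17, 27] and for one-pass nonparametric estimation [18]. The last paper also raises the corresponding question for regret.

Dynamic regret replaces the fixed predictor by a sequence of path length $P$. In fixed dimension its optimal order is $T^{1/3}P^{2/3}$, up to logarithms [3]. The sharp dimension factor $m^{1/3}$ was found in [15], with an algorithm that stores $\widetilde O(m^2)$ numbers. For kernels, [19] studies restarts of kernel VAW in a well-specified noise model. With adversarial labels, [21] combines the discounted VAW forecaster of [11] with random features and obtains expected regret $O(T^{2/3}P^{1/3}+\sqrt T\ln T)$.

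The closest work is that of Rokhlin and Karapetyants [22], who use a deterministic $m$-dimensional subspace $V$ in place of random features. They store $\widetilde O(m^2)$ numbers and obtain regret
$$\widetilde O\big(m+\sqrt{mTP}+T\mathcal E(V)\big),$$
where $\mathcal E(V)$ is the uniform projection error of kernel sections. They compare deterministic and random features, tabulate the memory cost, and ask whether their bound for Matérn kernels can be improved [22, Remarks 1, 2 and 4].

The present paper determines how far these results can be improved when regret, memory and randomness are considered together. Put
$$\mathcal E_m=\inf_{\dim V<m}\mathcal E(V),\qquad w_m=\frac{\mathcal E_m}{\sqrt m},\qquad \Gamma(T,P)=\max_{m\ge1}\min\Big\{Tw_m^2,\ m+T^{1/3}(Pmw_m)^{2/3}\Big\}. \tag{1}$$
Up to logarithmic factors in the regret and in $S$, the minimax dynamic regret with $S$ bits is
$$\Gamma(T,P)+Tw_S\quad\text{(deterministic)},\qquad\qquad \Gamma(T,P)+Tw_S^2\quad\text{(randomized)}. \tag{2}$$

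The contribution is this joint law: the costs of drift and of limited memory merely add. No priority is claimed for the boundary cases $P=0$ and $S=\infty$ taken separately. The usual restart argument does not give (2) from a static bound, since it loses a power of $T$ (Remark 3).

The lower bounds are short, and most of the work goes into attaining them simultaneously. The main device is to replace the curvature $e^2/2$ of the loss by a tangent $3a_t|e|-9a_t^2/2$, with the slope chosen online. The triangle inequality then lets us split the comparator over time scales, and the resulting sums of absolute values can be compressed. The slopes also drive the clock that defines the time scales. The forecaster optimizes memory only and is not efficient in running time.

Section 2 fixes the model and recalls three known results. Section 3 proves the lower bounds (Theorem 1). Sections 4 and 5 construct the deterministic and randomized forecasters (Theorems 2 and 3). Section 6 evaluates (2) for the kernels of [22].

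## 2 Forecasters with bounded memory

Let $k$ be a continuous kernel on a compact metric space $X$, with $\max_xk(x,x)=1$. Denote its RKHS by $\mathcal H$ and the norm of $\mathcal H$ by $\|\cdot\|$. Let $T\ge2$. In round $t=1,\dots,T$ the forecaster sees $x_t\in X$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Its dynamic regret is
$$R_T(f_{1:T})=\frac12\sum_{t=1}^T\Big((y_t-\hat y_t)^2-(y_t-f_t(x_t))^2\Big).$$
Let $\mathcal F_P$ be the set of sequences with $\|f_t\|\le1$ and $\sum_{t<T}\|f_{t+1}-f_t\|\le P$.

A *deterministic forecaster with $S$ bits* has states $\sigma_t\in\{0,1\}^S$, with $\sigma_1$ fixed, and follows the rules
$$\hat y_t=p_t(\sigma_t,x_t),\qquad \sigma_{t+1}=\psi_t(\sigma_t,x_t,y_t).$$
The maps $p_t,\psi_t$ are arbitrary and may depend on $k$ and $T$. A *randomized* forecaster is a distribution over deterministic ones. Define
$$\mathcal R^{\rm det}(T,P,S)=\inf\sup R_T(f_{1:T}),\qquad \mathcal R^{\rm rand}(T,P,S)=\inf\sup\mathbb E R_T(f_{1:T}).$$
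The infima are over the respective forecasters. The suprema are over nonrandom data sequences and $f_{1:T}\in\mathcal F_P$. The value $S=\infty$ means that the state is the whole history.

As in [22], for a subspace $V$ with orthogonal projector $\Pi_V$ put
$$\mathcal E(V)=\sup_{x}\|(I-\Pi_V)k(\cdot,x)\|.$$
In (1) we have $w_1=1$, $w_m\le m^{-1/2}$ and $\Gamma\ge1$.

Let $X_0\subset X$ be a smallest $1/T$-net for the pseudometric $\|k(\cdot,x)-k(\cdot,x')\|$, and put
$$L=\lceil\log_2(2T|X_0|)\rceil .$$
For a Hölder continuous kernel on $X\subset\mathbb R^d$ we have $L=O(\ln T)$. In Sections 2–5, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Lemma 1** (Carl and Pajor [6]). *Let $v_1,\dots,v_N$ lie in the unit ball of a Hilbert space. For every $m\ge1$ there is a subspace $E\subset\mathbb R^N$ of codimension less than $m$ such that*
$$\Big\|\sum_ia_iv_i\Big\|\le C\sqrt{\ln(2N)/m}\ \|a\|_1,\qquad a\in E.$$

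**Lemma 2** (Talagrand [23]; Cohen and Peng [8]). *Let $\Lambda_1,\dots,\Lambda_n$ be linear forms on $\mathbb R^D$, let $a_i\ge0$, and let $0<\varepsilon\le1/2$. There are $a_i'\ge0$, at most $C\varepsilon^{-2}D\ln(2D/\varepsilon)$ of them nonzero, such that*
$$\sum_ia_i|\Lambda_i(u)|\le\sum_ia_i'|\Lambda_i(u)|\le(1+\varepsilon)\sum_ia_i|\Lambda_i(u)|,\qquad u\in\mathbb R^D.$$

**Lemma 3** (Borell [5]). *There is an absolute constant $C_0\ge1$ such that $\mathbb EZ^2\le C_0(\mathbb E|Z|)^2$ for every affine function $Z$ of a log-concave random vector.*

## 3 Lower bounds via kernel sections

### 3.1 Interpolating and estimating signs

The hard instances are supported on points of maximal Gram determinant, the classical Fekete choice.

**Lemma 4.** *Let $w_m>0$. There are distinct $z_1,\dots,z_m\in X$ and a set $\Sigma\subset\{-1,1\}^m$ with $|\Sigma|\ge\frac34 2^m$ such that, for each $\xi\in\Sigma$, some $f_\xi$ with $\|f_\xi\|\le1$ satisfies $f_\xi(z_i)=\xi_iw_m/2$ for all $i$.*

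*Proof.* Choose the points to maximize the determinant of $\mathbf K=(k(z_i,z_j))$. The maximum is positive, since otherwise all kernel sections would lie in a space of dimension less than $m$.

Let $V^i$ be the span of $k(\cdot,z_j)$, $j\ne i$, and let $\mathbf K^i$ be the Gram matrix of these sections. Then
$$\det\mathbf K=\det\mathbf K^i\cdot\|(I-\Pi_{V^i})k(\cdot,z_i)\|^2.$$
By maximality in $z_i$, the last norm equals $\mathcal E(V^i)\ge\mathcal E_m$. Hence $(\mathbf K^{-1})_{ii}\le\mathcal E_m^{-2}$, and $\operatorname{tr}\mathbf K^{-1}\le w_m^{-2}$.

The minimal interpolant of $\xi w_m/2$ has squared norm $w_m^2\,\xi^\top\mathbf K^{-1}\xi/4$. Its mean over uniform signs is at most $1/4$, and Markov's inequality gives the claim. ∎

Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in bits. The binary entropy $\mathsf h$ satisfies $4p(1-p)\le\mathsf h(p)\le2\sqrt p$.

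**Lemma 5.** *Let $\xi$ be uniform on $\Sigma$, and let $\sigma$ be a discrete random variable with $\mathsf I(\xi;\sigma)\le m/4$. For every function $p$ and every $\delta>0$,*
$$\frac1m\sum_{i=1}^m\mathbb E\big(p(\sigma,z_i)-\delta\xi_i\big)^2\ge\frac{\delta^2}{64}.$$

*Proof.* Estimate $\xi_i$ by the sign of $p(\sigma,z_i)$, taking $+1$ at zero. Let $\bar p$ be the error probability averaged over $i$. Since $\mathsf H(\xi)\ge m/2$, Fano's inequality and concavity give
$$m/4\le\mathsf H(\xi\mid\sigma)\le m\,\mathsf h(\bar p)\le2m\sqrt{\bar p}.$$
Thus $\bar p\ge1/64$. Each sign error causes a squared error of at least $\delta^2$. ∎

### 3.2 The costs of drift and of memory

The first bound below uses the standard scheme of hidden signs redrawn on time segments. See [15] for its finite-dimensional form.

**Theorem 1.** *For all $P\ge0$ and all integers $S\ge\log_2T$,*
$$\mathcal R^{\rm rand}(T,P,\infty)\ge c\,\Gamma(T,P),\qquad \mathcal R^{\rm rand}(T,0,S)\ge c\,Tw_{4S}^2,\qquad \mathcal R^{\rm det}(T,0,S)\ge c\,Tw_{4S}.$$

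*Proof.* Only indices with $w_m>0$ need to be considered. For the first two bounds it suffices to fix a deterministic forecaster and average over random instances.

Given $0<\delta\le w_m/2$ and a uniform $\xi\in\Sigma$, use the comparator $(2\delta/w_m)f_\xi$. In each round draw $i$ uniformly and independently, put $x_t=z_i$, and draw $y_t\in\{-1,1\}$ with mean $\delta\xi_i$. The expected regret of the round is $\frac12\mathbb E(\hat y_t-\delta\xi_i)^2\ge0$. By Lemma 5, it is at least $\delta^2/128$ whenever $\mathsf I(\xi;\sigma_t)\le m/4$.

*Drift.* Split time into segments of length $n=\lceil m/(4\delta^2)\rceil$. Draw an independent $\xi$ on each of the first $n_0=1+\lfloor Pw_m/(4\delta)\rfloor$ segments, and keep the last one afterwards. Each change has norm at most $4\delta/w_m$, so the comparator belongs to $\mathcal F_P$.

One observation carries at most $1-\mathsf h((1+\delta)/2)\le\delta^2$ bits about $\xi$. The observations of a segment are independent given $\xi$, and earlier segments are independent of them and of $\xi$. Thus $\mathsf I(\xi;\sigma_t)\le(n-1)\delta^2\le m/4$ throughout the first $n_0$ segments. The expected regret is at least
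$$\frac{\delta^2}{128}\min\{T,n_0n\}\ge\frac1{512}\min\{T\delta^2,n_0m\}.$$

The choice $\delta=w_m/2$ gives $c\min\{Tw_m^2,m\}$. If $P>0$, take instead $\delta=\frac12\min\{w_m,(Pmw_m/T)^{1/3}\}$. Then $n_0m\ge Pmw_m/(4\delta)\ge T\delta^2$, and we get $c\min\{Tw_m^2,T^{1/3}(Pmw_m)^{2/3}\}$. Averaging the two bounds and maximizing over $m$ gives $c\,\Gamma(T,P)$.

*Randomized memory.* Take $m=4S$, $\delta=w_m/2$ and a single $\xi$. Then $\mathsf I(\xi;\sigma_t)\le S=m/4$ in every round.

*Deterministic memory.* Take $m=4S$. For a given pair $(t,\sigma)$, at most one $\xi$ satisfies $\xi_ip_t(\sigma,z_i)>0$ for all $i$. There are $T2^S\le2^{2S}<|\Sigma|$ pairs, so some $\xi\in\Sigma$ satisfies this for no pair.

In round $t$, choose $i$ with $\xi_ip_t(\sigma_t,z_i)\le0$ and present $(x_t,y_t)=(z_i,\xi_i)$. This defines a fixed sequence, because the forecaster is deterministic. In each round the regret against $f_\xi$ is at least $\frac12-\frac12(1-w_m/2)^2\ge3w_m/8$. ∎

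## 4 A deterministic forecaster via uniform approximation

Replace $x_t$ by a nearest point of $X_0$, and $y_t$ by a nearest multiple of $1/T$. For predictions in $[-1,1]$ this changes the regret by at most $4$. From now on we work with the rounded data and with the RKHS of $k$ restricted to $X_0$.

Restriction does not increase norms or the optimal projection errors. The restricted space is finite-dimensional, so optimal subspaces exist. Hence the following property holds.

**(W)** We have $1=\mathcal E_1\ge\mathcal E_2\ge\dots\ge0$, and for every $m$ there is a subspace $V_m$ with $\dim V_m<m$ and $\mathcal E(V_m)\le\mathcal E_m$.

This section uses nothing else about the kernel. Its results hold for any kernel on $X_0$ and any sequence satisfying (W), with $w_m$ and $\Gamma$ computed from that sequence. We write $\|\cdot\|_\infty$ for the maximum over $X_0$, so that $\|f\|_\infty\le\|f\|$.

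### 4.1 Uniform approximation subspaces

Orthogonal projection has error $\mathcal E_m$. Best uniform approximation from a suitable space gains a factor of about $\sqrt m$, a phenomenon discovered by Kashin [13].

**Lemma 6.** *For every $m\ge1$ there is a space $U_m$ of functions on $X_0$, spanned by at most $2m-2$ integer-valued functions bounded by $2mT$, such that*
$$\min_{g\in U_m}\|f-g\|_\infty\le\big(C\sqrt L\,w_m+1/T\big)\|f\|,\qquad f\in\mathcal H.$$

*Proof.* The vectors $v_x=(I-\Pi_{V_m})k(\cdot,x)$, $x\in X_0$, have norms at most $\mathcal E_m$. Let $E\subset\mathbb R^{X_0}$ be given for them by Lemma 1, after scaling. By duality,
$$\min_{g\in E^\perp}\|f-\Pi_{V_m}f-g\|_\infty=\sup_{a\in E,\ \|a\|_1\le1}\Big\langle f,\sum_xa_xv_x\Big\rangle\le C\sqrt L\,w_m\|f\|.$$

The function space $V_m+E^\perp$ has dimension at most $2m-2$. Take an Auerbach basis $(g_i)$ of it. This means that $\|g_i\|_\infty=1$ and that the coefficients of each $g$ are bounded by $\|g\|_\infty$. Let $U_m$ be spanned by the functions $2mTg_i$, rounded pointwise to the nearest integer.

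A best approximant to $f$ from $V_m+E^\perp$ has uniform norm at most $2\|f\|$. Rounding the basis therefore changes it by at most $2m\cdot2\|f\|/(4mT)=\|f\|/T$. ∎

Fix an accuracy $\delta\in[T^{-1/2},1)$ and put
$$h=\min\{j\ge0:w_{2^j}\le\delta\},\qquad J=\min\{j\ge0:w_{2^j}\le\delta^2\},\qquad v_j=\max\{w_{2^j},\delta^2\}.$$
Then $1\le h\le J\le2L$.

Let $W_j=U_1+U_2+U_4+\dots+U_{2^j}$. These spaces are nested, $W_0=\{0\}$, and $W_j$ has fewer than $2^{j+2}$ spanning functions. Let $\pi_jf$ be a best uniform approximant to $f$ from $W_j$. The map $\pi_j$ need not be linear. Since $1/T\le\delta^2$,
$$\|f-\pi_jf\|_\infty\le C\sqrt L\,v_j\|f\|,\qquad\|\pi_jf\|_\infty\le2\|f\|. \tag{3}$$

### 4.2 The forecaster for a fixed accuracy

We now define a forecaster $\mathcal A_\delta$. Its prediction rule is an instance of defensive forecasting [25], and its compression schedule is the merge-and-reduce scheme of [4]. The use of curvature at coarse scales and of linear bounds at fine scales follows the chaining arguments of [9, 20]. Put
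$$B=4h+5,\qquad\eta=\frac1{20C_0B^2},\qquad r_t=y_t-\hat y_t.$$

**The clock.** Each round receives a weight $a_t\in[0,B/10]$, specified below. The rounds are divided into consecutive *cells*. A cell ends as soon as the sum of $a_t+\delta$ over it reaches $1/\delta$. An *epoch* consists of $2^h$ cells, and the forecaster restarts after each epoch. Everything below refers to the current epoch.

For $0\le l\le h$, divide the cells into consecutive *blocks of level $l$*, each with $2^l$ cells. The blocks form a binary tree whose shape is known in advance. We identify a block $I$ with its set of rounds and denote its level by $l(I)$. In the last epoch, blocks may be incomplete or empty.

The sum of $a_t+\delta$ over a cell is at most $1/\delta+B/10+\delta\le B/\delta$. Thus a block $I$ of level $l$ satisfies
$$\sum_{t\in I}a_t\le\frac{2^lB}\delta,\qquad |I|\le n_l:=\frac{2^lB}{\delta^2}. \tag{4}$$

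**Coarse scales.** Attach one function to each block:
$$\mathcal U=\big\{u=(u_I)_I:\ u_I\in W_{l(I)},\ \|u_I\|_\infty\le4\big\}.$$
This is a convex body of dimension $D\le(h+1)2^{h+2}$. Let $\mu$ be the uniform probability measure on it, and put
$$\Lambda_t(u)=\sum_{I\ni t}u_I(x_t),\qquad Z_t(u)=\Lambda_t(u)-\hat y_t.$$
Predictions will lie in $[-1,1]$, so $|Z_t|\le B$ and $|r_t|\le2$. Define
$$H_t(u)=\sum_{s<t}a_{t,s}|Z_s(u)|,\qquad F_t(u)=\sum_{s<t}\big(r_sZ_s(u)+5a_s^2\big)-H_t(u),\qquad Q_t=\int e^{\eta F_t}\,d\mu.$$
Here $a_{t,s}\ge0$ are compressed versions of the weights $a_s$, produced in step 3 below. Let $\mathbb E_t$ be expectation under the measure $Q_t^{-1}e^{\eta F_t}\mu$. This measure is log-concave, because $F_t$ is concave.

**Fine scales.** For $1\le j\le J$, let $\mathcal G_j$ be a $1/2$-net in the unit ball of $(W_j,\|\cdot\|_\infty)$, with $|\mathcal G_j|\le5^{\dim W_j}$. For a block $I$ and $g\in\mathcal G_j$ put
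$$\lambda_{I,j}=\frac14\min\Big\{1,\sqrt{2^j/n_{l(I)}}\Big\},\qquad G_t(I,j,g)=\frac1{|\mathcal G_j|}\exp\sum_{s\in I,\ s<t}\big(\lambda_{I,j}r_sg(x_s)-4\lambda_{I,j}^2\big).$$

*Algorithm summary.* In round $t$, the forecaster $\mathcal A_\delta$ performs the following steps.

1. Form the strictly decreasing affine function
$$b_t(z)=\eta Q_t\,(\mathbb E_t\Lambda_t-z)+\sum_{I\ni t}\sum_{j=1}^J\sum_{g\in\mathcal G_j}\lambda_{I,j}\,g(x_t)\,G_t(I,j,g).$$
Clip its zero to $[-1,1]$, and predict a nearest multiple $\hat y_t$ of $1/T$.

2. Let $a_t$ be $\mathbb E_t|Z_t|/10$, rounded down to a multiple of $1/T$.

3. The past rounds are kept in groups whose sizes are distinct powers of two. Add the group $\{t\}$ with weight $a_t$. While two groups have equal size, merge them and compress their weights as follows. Apply Lemma 2, with $\varepsilon=1/L$, to the forms
$$(u,\alpha,\alpha')\mapsto\Lambda_s(u)-\alpha\hat y_s+\alpha'\quad\text{on }\mathbb R^{D+2},$$
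where $s$ runs over the members of nonzero weight. Round the new weights up to multiples of $1/T$. The final weights are $a_{t+1,s}$.

4. Observe $y_t$, update the sums, and advance the clock.

**Lemma 7.** *The forecaster $\mathcal A_\delta$ needs at most $CL^62^J$ bits. Moreover, on $\mathcal U$,*
$$H_{t+1}\ge H_t+a_t|Z_t|,\qquad H_t\le3\sum_{s<t}a_s|Z_s|+3LB. \tag{5}$$

*Proof.* Evaluate the forms of step 3 at $(u,1,0)$. A compression never decreases the contribution of a group to $H_t$, which proves the first inequality.

For a group of size $2^i$, a compression multiplies this contribution by at most $1+1/L$ and adds at most $2^iB/T$. By induction on $i$, the contribution is at most
$$(1+1/L)^i\Big(\sum_{s\text{ in the group}}a_s|Z_s|+i2^iB/T\Big).$$
Since $i\le L$, summing over groups proves the second inequality. The same argument at $(0,0,1)$ bounds the total weight by $3(BT+L)$.

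The state consists of the following data:

- the cell index, $x_s$, $\hat y_s$ and $a_{t,s}$ for every round of nonzero weight, listed by group;
- the sums $\sum_{s\in I,\,s<t}r_sg(x_s)$, for every block $I$ and every spanning function $g$ of $W_{l(I)}$;
- the same sums for every spanning function of $W_J$, but only for the $h+1$ blocks containing $t$;
- the current lengths of those blocks, the current cell index, the sum of $a_s$ in that cell, $\sum_{s<t} r_s\hat y_s$ and $\sum_{s<t} a_s^2$.

By linearity, these data determine $F_t$ and all $G_t(I,j,g)$ with $I\ni t$. They can be updated from $(x_t,y_t)$.

Each stored number is a multiple of $T^{-2}$ of size at most $2^{CL}$, so it takes $CL$ bits. The same bound holds for a point of $X_0$. There are at most $L$ groups, each with at most $CL^42^h$ nonzero weights. The other items contain at most $CL2^J$ numbers. ∎

### 4.3 The regret bound

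**Lemma 8.** *In every epoch the following bounds hold.*

*(i) For all $u\in\mathcal U$,*
$$\sum_t\big(r_tZ_t(u)-3a_t|Z_t(u)|+5a_t^2\big)\le CL^42^h.$$

*(ii) If $I'$ is an interval inside a block of level $l$, and $g\in W_j$ with $1\le j\le J$, then*
$$\Big|\sum_{t\in I'}r_tg(x_t)\Big|\le CL\sqrt{2^jn_l}\ \|g\|_\infty.$$

*Proof.* Consider the potential $\Phi_t=Q_t+\sum_{I,j,g}G_t(I,j,g)$, where $I$ runs over all blocks of the epoch. Its initial value is at most $1+2^{h+1}J$. We first show that it hardly grows.

Put $\zeta=\mathbb E_t|Z_t|$ and $Y=r_tZ_t-a_t|Z_t|+5a_t^2$. Since $\zeta/10-1/T\le a_t\le\zeta/10$,
$$\mathbb E_tY\le r_t\mathbb E_tZ_t-\frac{a_t\zeta}2\le r_t\mathbb E_tZ_t-\frac{\zeta^2}{20}+\frac B{2T}.$$
Also $|Y|\le\frac B2(|Z_t|+\zeta)$. Hence $|\eta Y|\le1$, and Lemma 3 gives $\eta\,\mathbb E_tY^2\le\eta C_0B^2\zeta^2=\zeta^2/20$.

By (5), $F_{t+1}\le F_t+Y$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
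$$Q_{t+1}\le Q_t\,\mathbb E_te^{\eta Y}\le Q_t\big(1+\eta r_t\mathbb E_tZ_t+1/T\big).$$
For $I\ni t$, the inequality $e^{v-v^2}\le1+v$ for $|v|\le1/2$ gives
$$G_{t+1}(I,j,g)\le G_t(I,j,g)\big(1+\lambda_{I,j}r_tg(x_t)\big).$$
The other terms do not change. Therefore
$$\Phi_{t+1}\le(1+1/T)\Phi_t+(y_t-\hat y_t)\,b_t(\hat y_t).$$

The function $z\mapsto(y_t-z)b_t(z)$ is nonpositive at the clipped zero of $b_t$, since $b_t$ decreases and $|y_t|\le1$. On $[-1,1]$ both $|b_t|$ and $|b_t'|$ are at most $\Phi_t/4$, so this function is $\Phi_t$-Lipschitz. Its value at $\hat y_t$ is thus at most $\Phi_t/T$. It follows that $\Phi_{t+1}\le(1+2/T)\Phi_t$. Throughout the epoch, and after its last round,
$$\ln\Phi_t\le CL. \tag{6}$$

(i) Denote the left-hand side by $\Delta$. The set $(1-1/T)u+\mathcal U/T$ lies in $\mathcal U$ and has measure $T^{-D}$. On this set each $Z_t$ differs from $Z_t(u)$ by at most $2B/T$. By (5), the final function $F$ is at least $\Delta-CL^2$ there. Now (6) gives
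$$\eta(\Delta-CL^2)\le D\ln T+CL.$$
The claim follows, since $1/\eta\le CL^2$ and $D\le CL2^h$.

(ii) If $2^j>n_l$, use the trivial bound $2n_l\|g\|_\infty$. Otherwise, for $g\in\mathcal G_j$ and an initial segment $I'$ of the block $I$, (6) gives
$$\lambda_{I,j}\sum_{t\in I'}r_tg(x_t)\le CL+\ln|\mathcal G_j|+4\lambda_{I,j}^2n_l\le CL2^j.$$
The norm of a linear functional is at most twice its maximum on a $1/2$-net of the unit ball. This proves (ii) for initial segments. Every interval is a difference of two initial segments. ∎

The next lemma bounds the part of a comparator that a block of level $l$ does not represent.

**Lemma 9.** *Let $I'$ be an interval inside a block of level $l$. Let $f\in\mathcal H$ and $q=f-\pi_lf$. Then*
$$\sum_{t\in I'}\big(r_tq(x_t)+3a_t|q(x_t)|\big)\le CL^3\,2^l\,(1+v_l/\delta)\,\|f\|.$$

*Proof.* By (3) and (4), the terms with $a_t$ sum to at most $C\sqrt L\,B2^lv_l\|f\|/\delta$. For the other terms write
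$$q=\sum_{j=l+1}^J(\pi_jf-\pi_{j-1}f)+(f-\pi_Jf).$$
Since $v_J=\delta^2$, the last function contributes at most $2n_l\cdot C\sqrt L\,\delta^2\|f\|\le C\sqrt L\,B2^l\|f\|$.

The $j$-th difference belongs to $W_j$ and has uniform norm at most $C\sqrt L\,v_{j-1}\|f\|$. For $l<j\le J$ we have
$$2^{(j-1)/2}v_{j-1}=\mathcal E_{2^{j-1}}\le\mathcal E_{2^l}=2^{l/2}v_l.$$
By Lemma 8(ii), this difference contributes at most $CL^22^lv_l\|f\|/\delta$. There are at most $2L$ differences. ∎

**Lemma 10.** *Put $\theta=\max\{mw_m/\delta:\ w_m>\delta\}$. For every $P\ge0$ and $f_{1:T}\in\mathcal F_P$, the forecaster $\mathcal A_\delta$ satisfies*
$$R_T(f_{1:T})\le CL^8\big(T\delta^2+2^h+\theta P\big).$$

*Proof.* Fix an epoch, and let $P'$ be the path length inside it. Let $\tau(I)$ be the first round of a nonempty block $I$. Put $d_I=f_{\tau(I)}$ for the root, and $d_I=f_{\tau(I)}-f_{\tau(I^+)}$ for a block with parent $I^+$. For empty blocks put $d_I=0$.

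Then $\|d_I\|\le2$, so $u_I=\pi_{l(I)}d_I$ defines a point $u\in\mathcal U$ by (3). A left child has $d_I=0$. For a right child, $\|d_I\|$ is at most the path length inside the parent. Hence
$$\sum_{l(I)=l}\|d_I\|\le P',\qquad l<h. \tag{7}$$

Let $I_t$ be the cell containing $t$. By telescoping, $e_t:=f_t(x_t)-\hat y_t$ equals $Z_t(u)+q_t$, where
$$q_t=\sum_{I\ni t}(d_I-\pi_{l(I)}d_I)(x_t)+\sum_{\tau(I_t)<s\le t}(f_s-f_{s-1})(x_t).$$
The regret of round $t$ is $r_te_t-e_t^2/2$. We use $e_t^2/2\ge3a_t|e_t|-9a_t^2/2$ and $|e_t|\ge|Z_t(u)|-|q_t|$ to get
$$r_te_t-\frac{e_t^2}2\le\big(r_tZ_t(u)-3a_t|Z_t(u)|+5a_t^2\big)+\big(r_tq_t+3a_t|q_t|\big)-\frac{a_t^2}2. \tag{8}$$

Lemma 8(i) bounds the sum of the first brackets. The second bracket is subadditive in $q_t$, so Lemma 9 applies to each constituent of $q_t$ separately:

- The root costs at most $CL^32^h$, because $v_h\le\delta$.
- A block of level $l<h$ costs at most $CL^3\theta\|d_I\|$, because $v_l=w_{2^l}>\delta$.
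- An increment $f_s-f_{s-1}$ occurs from round $s$ to the end of its cell. Since $\pi_0=0$, it costs at most $CL^3\theta\|f_s-f_{s-1}\|$.

By (7) and (8), the regret of the epoch is at most
$$K2^h+K\theta P'-\frac12\sum_ta_t^2,\qquad K=CL^4.$$

In a completed epoch, the definition of the clock gives $2^h\le\delta\sum_t(a_t+\delta)$. Consequently
$$K2^h\le\sum_t\Big(\frac{a_t^2}2+\Big(\frac{K^2}2+K\Big)\delta^2\Big).$$
Sum over the epochs, using this inequality in all except the last. ∎

**Theorem 2.** *For every integer $M\ge1$ there is a deterministic forecaster with at most $CL^7M$ bits such that, simultaneously for all $P\ge0$ and $f_{1:T}\in\mathcal F_P$,*
$$R_T(f_{1:T})\le CL^8\big(\Gamma(T,P)+Tw_M\big).$$

*Proof.* Run the zero forecaster and all $\mathcal A_\delta$ with $\delta=2^iT^{-1/2}<1$, $i\ge0$, and $\delta^2\ge w_M$. Each such $\mathcal A_\delta$ has $2^J\le2M$, and there are at most $L+1$ forecasters in total.

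Combine them by exponential weights. The loss is $1/4$-exp-concave on $[-1,1]$, so this adds at most $4\ln(L+1)$ to the regret [7, Section 3.3]. The cumulative losses are multiples of $1/(2T^2)$ and are stored exactly. Lemma 7 gives the memory bound.

Put $R=\Gamma(T,P)+Tw_M\ge1$. Take the smallest $\delta=2^iT^{-1/2}$, $i\ge0$, with $T\delta^2\ge R$. Then $T\delta^2\le4R$. If $\delta\ge1$, the zero forecaster has regret at most $T/2\le2R$.

Otherwise $\mathcal A_\delta$ belongs to the ensemble. Whenever $w_m>\delta$ we have $Tw_m^2>\Gamma(T,P)$, so (1) forces
$$m+T^{1/3}(Pmw_m)^{2/3}\le\Gamma(T,P)\le T\delta^2.$$
Thus $m\le T\delta^2$ and $Pmw_m/\delta\le T\delta^2$ for all such $m$. In particular, $2^{h-1}\le T\delta^2$ and $\theta P\le T\delta^2$. Apply Lemma 10. ∎

**Remark 1.** Suppose that the labels and comparator norms are bounded by unknown constants, as in [22]. Divide the labels by $\ln T$ and multiply the predictions by $\ln T$. For large $T$, the upper bounds then hold with an extra factor $(\ln T)^2$.

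## 5 Random features for the projection residual

We keep the projection on $V_M$ and compress its orthogonal complement by the random-sign sketch of [1]. The sketch is unbiased, so only its variance enters the regret.

**Theorem 3.** *For every integer $M\ge1$ there is a randomized forecaster with at most $CL^7M$ bits such that, for all fixed data sequences, all $P\ge0$ and all $f_{1:T}\in\mathcal F_P$,*
$$\mathbb ER_T(f_{1:T})\le CL^{10}\,\Gamma(T,P)+Tw_M^2.$$

*Proof.* Since $Tw_T^2\le1\le\Gamma$, we may assume $M\le T$. Work on $X_0$ as before, and fix an orthonormal basis of $\mathcal H$. Let $\Omega:\mathcal H\to\mathbb R^M$ have independent entries, uniform on $\{\pm M^{-1/2}\}$. Put
$$Af=\big(\Pi_{V_M}f,\ \Omega(I-\Pi_{V_M})f\big),\qquad\tilde f_t(x)=\langle Af_t,Ak(\cdot,x)\rangle.$$
The variable $\langle\Omega f,\Omega g\rangle$ has mean $\langle f,g\rangle$ and variance at most $2\|f\|^2\|g\|^2/M$. Hence
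$$\tfrac12\mathbb E\big(y_t-\tilde f_t(x_t)\big)^2\le\tfrac12\big(y_t-f_t(x_t)\big)^2+w_M^2. \tag{9}$$

A Rademacher sum $Y$ of variance one satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2$. Put $\chi=\sqrt{8L}$. By the inequalities of Jensen and Markov, a fixed vector $f$ violates $\|Af\|\le\chi\|f\|$ with probability at most $\sqrt2e^{-2L}$. Apply this to the vectors
$$f_t,\qquad f_{t+1}-f_t,\qquad (I-\Pi_{V_m})k(\cdot,x)\quad(m<2M,\ x\in X_0).$$
There are at most $4T|X_0|$ of them. With probability at least $1-1/T$, none violates the inequality.

On this event consider the kernel
$$k'(x,x')=\chi^{-2}\langle Ak(\cdot,x),Ak(\cdot,x')\rangle.$$
Its rank is less than $2M$. For $m<2M$, its feature vectors lie within distance $\mathcal E_m$ of $AV_m$. So $k'$ satisfies (W) for the sequence that equals $\mathcal E_m$ for $m<2M$ and vanishes afterwards. The value of (1) for this sequence is at most $\Gamma(T,P)$. Also, $(\tilde f_t/\chi^2)_t$ belongs to the class $\mathcal F_P$ of $k'$.

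Run the forecaster of Theorem 2 for $k'$, with parameter $2M$, on the labels $y_t/\chi^2$. Multiply its predictions by $\chi^2$ and clip them to $[-1,1]$. If (W) fails for $k'$, predict zero. On the event above, the regret against $\tilde f_{1:T}$ is at most $\chi^4CL^8\Gamma(T,P)$. Off that event the total loss is at most $2T$. Take expectations and use (9). ∎

Theorems 1–3 prove (2). Taking $M=4S$ shows that drift and memory do not interact.

**Corollary 1.** *Let $\mathcal R$ be either $\mathcal R^{\rm det}$ or $\mathcal R^{\rm rand}$. For all $P\ge0$ and integers $S\ge\log_2T$,*
$$\frac{\mathcal R(T,P,\lceil CL^7S\rceil)}{CL^{10}}\le\mathcal R(T,P,\infty)+\mathcal R(T,0,S)\le2\,\mathcal R(T,P,S).$$

**Remark 2.** Theorem 3 remains true if the random seed counts as memory, by Newman's argument [16]. There are at most $(|X_0|(2T+1))^T$ rounded data sequences, and the total loss lies in $[0,2T]$. By Hoeffding's inequality, some fixed list of $CT^3L$ matrices $\Omega$ reproduces the expected loss on every sequence to within $1$. A random index into this list takes $CL$ bits.

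## 6 Fast and slow approximation regimes

In this section constants may depend on the kernel and on $X\subset\mathbb R^d$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln T$, and $0\le P\le T$.

### 6.1 The fast regime

The Gaussian and analytic dot-product kernels satisfy $\mathcal E_m\le C_1\exp(-C_2m^{1/d})$ [22, Section 4]. Then $mw_m$ is bounded, and $\Gamma(T,P)=\widetilde\Theta(1+T^{1/3}P^{2/3})$. This is the finite-dimensional rate of [3], and it replaces the term $\sqrt{TP}$ of [22]. Theorem 2 attains it with polylogarithmic memory.

### 6.2 Matérn kernels

Let $X$ be compact with nonempty interior, and let $k$ be a Matérn kernel of smoothness $\nu>0$. Put
$$\gamma=\frac d{2(\nu+d)},\qquad\bar\gamma=\max\Big\{\gamma,\frac13\Big\}.$$

**Corollary 2.** *For all integers $S\ge\log_2T$,*
$$\mathcal R^{\rm det}(T,P,S)=\widetilde\Theta\Big(T^\gamma+T^{\bar\gamma}P^{1-\bar\gamma}+TS^{-\frac{2\nu+d}{2d}}\Big),$$
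$$\mathcal R^{\rm rand}(T,P,S)=\widetilde\Theta\Big(T^\gamma+T^{\bar\gamma}P^{1-\bar\gamma}+TS^{-\frac{2\nu+d}{d}}\Big).$$

*Proof.* Put $\beta=\nu/d$. The estimates of [22, Section 6.2], applied to a ball containing $X$, give $L=O(\ln T)$ and $\mathcal E_m=O(m^{-\beta}\sqrt{\ln(em)})$. The logarithm is harmless, since $Tw_m\le1$ for $m\ge T^2$.

For the reverse estimate, take $2m$ points of $X$ with mutual distances at least $cm^{-1/d}$. Their Gram matrix has smallest eigenvalue at least $cm^{-2\beta}$ [26, Theorem 12.3]. Let $\dim V<m$. The Gram matrix of the projection residuals differs from this matrix by a matrix of rank less than $m$, so it has at least $m$ eigenvalues of size at least $cm^{-2\beta}$. Its trace is at most $2m\,\mathcal E(V)^2$. Hence $\mathcal E_m\ge cm^{-\beta}$.

Thus $w_m$ has order $m^{-\beta-1/2}$, and up to logarithms
$$\Gamma(T,P)\asymp\max_m\min\{Tm^{-2\beta-1},m\}+\max_m\min\big\{Tm^{-2\beta-1},\ T^{1/3}P^{2/3}m^{(1-2\beta)/3}\big\}.$$
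The first maximum has order $T^\gamma$. If $\beta\ge1/2$, the second is attained at $m=1$ and equals $T^{1/3}P^{2/3}$. If $\beta<1/2$ and $P>0$, its two entries meet at $m=(T/P)^\gamma$, where both equal $T^\gamma P^{1-\gamma}$.

Now apply Theorems 1–3. If $S<CL^7$, the zero forecaster gives the upper bounds. ∎

This answers the question in [22, Remark 4]: both terms of the Matérn bound can be improved, for every $\nu$. The optimal dependence on $P$ changes at $\nu=d/2$. Up to logarithms, the memory needed to reach the optimal regret is
$$(T/\Gamma)^{\frac{2d}{2\nu+d}}\quad\text{(deterministic)},\qquad\qquad (T/\Gamma)^{\frac{d}{2\nu+d}}\quad\text{(randomized)}.$$
It decreases as the path length grows. Table 1 lists the memory needed to be optimal for all $P$ at once.

*Table 1. Matérn kernels, with logarithmic factors omitted. In the last two rows the regret is optimal, and the memory is the least that permits it.*

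| Forecaster | Dynamic regret | Memory |
|---|---|---|
| Discounted VAW ensemble [22] | $T^{2\gamma}+T^{\frac{\nu+d}{2\nu+d}}P^{\frac{\nu}{2\nu+d}}$ | $T^{4\gamma}$ numbers |
| Deterministic, Theorem 2 | $T^\gamma+T^{\bar\gamma}P^{1-\bar\gamma}$ | $T^{2\gamma}$ bits |
| Randomized, Theorem 3 | $T^\gamma+T^{\bar\gamma}P^{1-\bar\gamma}$ | $T^{\gamma}$ bits |

**Remark 3.** Summing optimal static bounds over restarts does not give these rates, even with the best restart times. Let $P\ge1$, with $T/P$ an integer. Keep $x_t=x$ fixed, let $y_t$ be a triangular wave between $0$ and $1$ with slope $P/T$, and put $f_t=y_tk(\cdot,x)$. This comparator has zero loss.

On an interval of length $n\ge2$, every fixed function has loss at least $cn\min\{1,(nP/T)^2\}$, and the static regret bound adds $n^\gamma$. For any partition, the resulting guarantee is at least
$$cT\min_{n\ge1}\Big(n^{\gamma-1}+\min\{1,(nP/T)^2\}\Big)\asymp T^{\frac{1+\gamma}{3-\gamma}}P^{\frac{2-2\gamma}{3-\gamma}}.$$
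The exponent of $T$ exceeds $\bar\gamma$ for every $\nu$. The same exponents occur in the restart bound of [19], with capacity exponent $d/(2\nu+d)$.

## 7 Conclusion

The projection errors of kernel sections determine the whole trade-off between dynamic regret and memory, up to logarithmic factors. With memory of order $S$, the approximation term of [22] is about $T\mathcal E_{\sqrt S}$. It can be lowered to $T\mathcal E_S/\sqrt S$ deterministically and to $T\mathcal E_S^2/S$ with randomization, and no further. Both limits are compatible with the optimal dependence on the path length.

The result has four limitations. The powers of $L$ are not optimized, and the bounds no longer match when the covering numbers make $L$ large. Only the state carried between rounds is counted, while a direct implementation evaluates high-dimensional integrals and sums over exponentially large nets. The subspaces of Lemma 6 are not explicit. Finally, Theorem 3 assumes that the data do not depend on the random seed, whereas Theorem 2 holds for every sequence.
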